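\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[]{The Energy Gap of Kuramoto Oscillators\\ in Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(a_{ij})$ be the adjacency matrix of a connected graph on $n$ vertices with minimum degree at least $\mu(n-1)$, and let
$$f(\theta_1,\dots,\theta_n)=\sum_{i,j=1}^n a_{ij}\cos(\theta_i-\theta_j).$$
Local maxima that are not global are now known to disappear at $\mu=0.6929\ldots$ We ask how close they can come to the global maximum below this threshold. We find the smallest gap asymptotically for every fixed $0<\mu<1/2+\eta$ other than $1/4$, $1/3$ and $1/2$, where $\eta>0$ is a small absolute constant. The gap is bounded below $1/4$, has order $n$ between $1/4$ and $1/2$ with a constant that jumps at $1/3$, and has order $n^2$ above $1/2$. We also find a sharp form of the cone-and-outlier argument of Lu \& Steinerberger. For a fixed half-angle less than $\pi/4$ and $\mu>1/2$ close enough to $1/2$, a non-global local maximum has at least $(2\mu-1)n$ points outside every double cone. This is optimal up to an additive constant.
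\end{abstract}
\maketitle

\section{Introduction}
Let $G$ be a simple connected graph on $n$ vertices with adjacency matrix $(a_{ij})$, and consider
$$f(\theta)=\sum_{i,j=1}^n a_{ij}\cos(\theta_i-\theta_j),\qquad \theta\in\mathbb T^n .$$
The global maxima of $f$ are the constant configurations. We call every other local maximum \emph{spurious} and measure its distance from the optimal value by the energy
$$E(\theta)=\frac{\max f-f(\theta)}{2}=\sum_{i<j}a_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr).$$
\begin{quote}
\textbf{Question.} If all degrees are at least $\mu(n-1)$, how small can the energy of a spurious local maximum be?
\end{quote}
The gradient flow of $E$ is the Kuramoto model $\dot\theta_i=\sum_j a_{ij}\sin(\theta_j-\theta_i)$, so we are asking how much energy a dense network needs in order to get stuck.

Earlier work asks when spurious local maxima exist at all. They were excluded for $\mu\ge0.9395$ by Taylor \cite{taylor}, for $\mu\geq 0.7929$ by Ling, Xu \& Bandeira \cite{ling}, and for $\mu\geq 0.7889$ by Lu \& Steinerberger \cite{lu}. Kassabov, Strogatz \& Townsend \cite{kst} reached $3/4$, and Lepsveridze \& Zhang \cite{lz} went slightly below it. Examples were given, among others, in \cite{wiley,cm,townsend,canale,ok1}. Recently O'Keeffe \cite{ok2} and Huang \cite{huang} showed that the threshold is $\mu_c=0.6929077\ldots$, so this constant cannot be improved further.

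Below $\mu_c$ one can still hope for two weaker statements. The first is that every local maximum of small energy is global. The second comes from the proof in \cite{lu}, which places most of the points in two opposite cones and uses the Hessian to show that the remaining \emph{outliers} are too few to keep the cones apart. We study how far these two statements can be pushed. Let $\Delta_n(\mu)$ be the infimum of $E$ over all spurious local maxima of all connected graphs with $n$ vertices and minimum degree at least $\mu(n-1)$.

\begin{theorem}\label{thm1}
There is an absolute constant $\eta>0$ such that, for fixed $\mu$ and $n\to\infty$,
$$\Delta_n(\mu)=(1+o(1))\cdot\begin{cases}
k\left(1-\cos\frac{2\pi}{k}\right)&\text{if }\frac1{k+1}\le\mu<\frac1k,\quad k=4,5,6,\dots\\[3pt]
(3-\sqrt3)\,\mu n&\text{if }\frac14<\mu<\frac13,\\[3pt]
2\mu n&\text{if }\frac13<\mu<\frac12,\\[3pt]
2(2\mu-1)(1-\mu)\,n^2&\text{if }\frac12<\mu<\frac12+\eta.
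\end{cases}$$
\end{theorem}

The last case follows from an inequality without error terms, whose proof also counts outliers. Given an axis $\theta_*$ and a half-angle $\varphi$, we call $i$ an outlier if $|\sin(\theta_i-\theta_*)|>\sin\varphi$.

\begin{theorem}\label{thm2}
Let $N<n/2$ be an integer, and consider graphs on $n$ vertices in which each vertex is non-adjacent to at most $N$ other vertices.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that every spurious local maximum satisfies
$$E\ge\min\{2N(n-2N),\,cn^2\}.$$
\item[(b)] For each $0<\varphi<\pi/4$ there is $c_\varphi>0$ such that every spurious local maximum has, for every axis, at least $\min\{n-2N,\,c_\varphi n\}$ outliers.
\item[(c)] If $N\ge n/3+3$, then some such graph has a spurious local maximum with $E\le 2N(n-2N+3)$ in which all but at most $n-2N+3$ points are within $O(1/n)$ of $\{0,\pi\}$.
\end{enumerate}
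\end{theorem}

For even $n$, the graph in (c) is a ring of four cliques with four edges deleted. It has only two outliers for $\theta_*=\varphi=\pi/4$, so the range of $\varphi$ in (b) is also optimal.

Our lower bounds use only the first and second order conditions for a maximum, which gives them a dynamical meaning. An analytic gradient flow on a torus converges, and the initial data attracted to critical points with an unstable direction form a null set. Hence almost every initial condition with energy below these bounds synchronizes. Our examples attract open sets, so in the ranges of Theorem \ref{thm1} this criterion is asymptotically sharp. It cannot be obtained by excluding all nontrivial critical points: for instance, moving one oscillator from $0$ to $\pi$ gives a critical point of energy less than $2n$.

We are not aware of earlier work on $\Delta_n(\mu)$, but for $\mu>1/2$ a lower bound of order $n^2$ follows from known facts. The spectral gap of the Laplacian is at least $n-2N$ \cite{fiedler}, and a spurious local maximum has $|\sum_j e^{i\theta_j}|\le N$ \cite[\S4.3]{huang}. Together these give $E\ge\frac38n(n-2N)$, which loses a factor $8/3$ near $\mu=1/2$.

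The main idea is that a configuration of small energy consists of a few clusters and a few points between them. Below $1/4$ there is room for four clusters, and single edges can hold them in a ring. With three or two clusters this takes outliers, each of which has many long edges. Above $1/2$ the outliers must also supply the degree that the two clusters lack. We have not computed $\eta$, $c$ or $c_\varphi$, and we do not treat the three boundary values of $\mu$. The last formula in Theorem \ref{thm1} does not persist up to $\mu_c$: a ring of five equal, consecutively joined cliques placed on a regular pentagon has smaller energy at $\mu=0.59$. It would be interesting to know the rest of the curve.

\section{Proofs}
\subsection{Ingredients.}
Write $c_{ij}=\cos(\theta_i-\theta_j)$. We call $\theta$ \emph{semistable} if
\begin{align}
\sum_j a_{ij}\sin(\theta_j-\theta_i)&=0\qquad\text{for all } i,\label{first}\\
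Q(w):=\sum_{i<j}a_{ij}c_{ij}(w_i-w_j)^2&\ge0\qquad\text{for all } w\in\mathbb R^n.\label{second}
\end{align}
Local maxima are semistable. Conversely, a semistable point is a local maximum if $Q$ vanishes only on constant vectors. Put $\lambda_i=\sum_j a_{ij}c_{ij}$. Condition \eqref{first}, and condition \eqref{second} for the indicator of $i$, give
\begin{equation}\label{field}
\sum_j a_{ij}(\cos\theta_j,\sin\theta_j)=\lambda_i(\cos\theta_i,\sin\theta_i),\qquad\lambda_i\ge0 .
\end{equation}
We use the standard fact that a solution of \eqref{first} contained in an open half circle is constant: a vertex of largest phase shares this phase with its neighbors, and $G$ is connected. The arcs between consecutive points of a finite subset of $\mathbb T$ will be called its \emph{gaps}.

\begin{lemma}\label{clusters}
Fix $\mu>0$. Consider a sequence of nonconstant semistable points on connected graphs with $n\to\infty$, minimum degree at least $\mu(n-1)$, and $E=o(n^2)$. Along a subsequence, $\frac1n\sum_i\delta_{\theta_i}$ converges weakly to a finitely supported measure. Its atoms have mass at least $\mu$, and no gap between them is longer than $\pi$.
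\end{lemma}

\begin{proof}
Let $\nu$ and $\sigma$ be subsequential limits of $n^{-1}\sum\delta_{\theta_i}$ and $n^{-2}\sum a_{ij}\delta_{(\theta_i,\theta_j)}$. Then $\sigma\le\nu\otimes\nu$, the marginal of $\sigma$ is at least $\mu\nu$, and $\sigma$ is supported on the diagonal. Thus $\mu\nu\le\sum_x\nu(\{x\})^2\delta_x$, so $\nu$ consists of atoms of mass at least $\mu$.

If a gap is longer than $\pi$, then after a rotation all but $o(n)$ vertices have $\cos\theta_j\ge\kappa$ for a fixed $\kappa>0$. Then $\sum_j a_{ij}\cos\theta_j>0$ for every $i$. By \eqref{field} every $\cos\theta_i$ is positive, and so $\theta$ is constant.
\end{proof}

The second ingredient is the familiar interpretation of \eqref{first} as a conservation law (see e.g.\ \cite{dcj}). Consider a graph whose nodes are distinct points of $\mathbb T$, with weights $\omega_e\geq 0$ in place of the $a_{ij}$. We draw each edge along the shorter arc. An edge of \emph{length} $\alpha\in(0,\pi]$ has \emph{flow} $F_e=\omega_e\sin\alpha$. If $\alpha<\pi$, then
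\begin{equation}\label{flow}
\text{its energy is }F_e\tan(\alpha/2)\quad\text{and its coefficient in $Q$ is }F_e\cot\alpha .
\end{equation}
An edge of length $\pi$ has no flow and contributes nonpositively to $Q$. Summing \eqref{first} over the nodes in an arc shows that the total flow over a point that is not a node is independent of the point. We call it the \emph{flux} $F$.

\subsection{The Examples.}\label{examples}
The first family is modeled on the twisted states of \cite{wiley}, with vertices replaced by cliques as in \cite{cm}. The second starts from the degenerate square of \cite{townsend,kst}. The idea of stabilizing a square by splitting its clusters is due to Canale \cite{canale} and O'Keeffe \cite{ok1}; we need a version that costs only $O(1)$ in degree.\\

\textbf{Rings of Cliques.} Let $k\ge2$ and $\mu<1/k$. Arrange $k$ cliques of size $n/k+O(1)$ in a ring, and choose in each of them disjoint sets of $p$ exits and $q$ entrances. Consecutive cliques are linked as follows.
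\begin{itemize}
\item If $k\ge4$, take $p=q=1$ and join each exit to the next entrance.
\item If $k=3$, take $q=\lceil\mu n/3\rceil$ and $p=2q$. If $k=2$, take $p=q=\lceil\mu n/2\rceil$. In both cases each of the $k$ links is one extra vertex, joined to the exits of one clique and the entrances of the next.
\end{itemize}
For large $n$ the minimum degree is at least $\mu(n-1)$.

Let $0\le F\le q$. For a clique of size $L$, the equation
$$R=L-p-q+\sqrt{p^2-F^2/R^2}+\sqrt{q^2-F^2/R^2}$$
has a unique solution in $[L-1,L]$, continuous in $F$, because for large $n$ the right side is a contraction of this interval. Place the exits at $\psi+\arcsin\frac{F}{pR}$, the entrances at $\psi-\arcsin\frac{F}{qR}$, and the other vertices of the clique at $\psi$. The sum of $e^{i\theta_j}$ over the clique is $Re^{i\psi}$. The clique therefore contributes $-F/p$ to \eqref{first} at an exit, $F/q$ at an entrance, and $0$ elsewhere.

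These terms are cancelled if the link edges have length $\arcsin F$ for $k\ge4$, and lengths $\arcsin(F/p)$ and $\arcsin(F/q)$ for $k\le3$. The extra vertices then satisfy \eqref{first} as well. It remains to close the ring. The total angle is $0$ at $F=0$. It exceeds $2\pi$ at $F=q$, where the links alone span at least $2\pi$. Hence it equals $2\pi$ for some $0<F<q$. All edges are then shorter than $\pi/2$, so we have a spurious local maximum.

Each clique spans an angle $O(1/n)$ and has energy $O((p+q)/n)$. Each link spans $2\pi/k-O(1/n)$, which for $k\le3$ forces $F/q\to1$. For $k\ge4$ the energy tends to $k(1-\cos\frac{2\pi}k)$. For $k=3$ the two lengths tend to $\pi/6$ and $\pi/2$, so
$$E\sim3\bigl(2q(1-\tfrac{\sqrt3}{2})+q\bigr)\sim(3-\sqrt3)\mu n.$$
For $k=2$ both lengths tend to $\pi/2$, so $E\sim4q\sim2\mu n$.\\

\textbf{A Square with Four Edges Deleted.} Let $L\ge2h\ge2$. Take cliques $A,B$ of size $L+2$ and cliques $H_+,H_-$ of size $h$, and join all of $A\cup B$ to all of $H_+\cup H_-$. Choose distinct vertices $v_\pm\in A$, $v'_\pm\in B$, $z_\pm\in H_\pm$, and delete the edges
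$$v_+z_-,\qquad v'_+z_-,\qquad v_-z_+,\qquad v'_-z_+.$$
Let $t\in(0,\pi/2)$ solve
\begin{equation}\label{teq}
L\sin t+\sin2t=\cos t,
\end{equation}
so that $\tan t<1/L\le1/2$. Place $v_\pm$ at $\pm t$ and the rest $A_0$ of $A$ at $0$. Place $v'_\pm$ at $\pi\mp t$, the rest of $B$ at $\pi$, and $H_\pm$ at $\pm\pi/2$. Condition \eqref{first} is \eqref{teq} at $v_\pm,v'_\pm$ and holds by symmetry elsewhere.

Split $Q=Q_A+Q_B+Q_H$ into the edges meeting $A$, the edges meeting $B$, and the edges inside $H_\pm$. Let $s=\sin t$, let $\bar w_\pm$ be the mean of $w$ on $H_\pm$, and put
$$d=w_{v_+}-w_{v_-},\qquad \zeta=w_{z_+}-w_{z_-}+d,\qquad \xi=(\bar w_+-w_{z_+})-(\bar w_--w_{z_-}).$$
Then $Q_H\ge h\xi^2/2$. The edges inside $A$ have positive coefficients and contribute at least $\frac12Ld^2\cos t$. The edges from $A_0$ to $H_\pm$ have coefficient $0$. The edges from $v_+$ and $v_-$ to $H_+\cup H_-$ contribute
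$$s\left[(w_{z_+}-w_{v_-})^2+(w_{z_-}-w_{v_+})^2-2hd(\bar w_+-\bar w_-)\right]\ge\frac s2\zeta^2-2shd(\zeta-d+\xi).$$
Completing squares gives
$$Q_A+\frac{Q_H}2\ge\frac s2(\zeta-2hd)^2+\frac h4(\xi-4sd)^2+\Bigl(\frac{L\cos t}{2}-2sh^2+2sh(1-2s)\Bigr)d^2 .$$
The last coefficient is positive, since $L\cos t>L^2s\ge4h^2s$ and $s<1/2$. If the left side vanishes, then $d=\zeta=\xi=0$ and all the estimates above are equalities, so $w$ is constant on $A\cup H_+\cup H_-$. The same holds with $B$ in place of $A$. Thus we have a spurious local maximum.

There are $2h(2L+4)-4$ edges between different cliques, and their cosines sum to $4s>0$. The energy inside the cliques is at most $(2L+4)t^2\le2$. Hence $E\le2h(2L+4)$. Every vertex has at most $L+3$ non-neighbors. For even $n$, the choice $L=N-3$, $2h=n-2N+2$ proves Theorem \ref{thm2}(c).

For odd $n$, take $L=N-4$ and $2h=n-2N+3$. Add a vertex at $0$ joined to $A_0\cup H_+\cup H_-$. Choose $h$ vertices of $A_0$, and delete a perfect matching from them to $H_+$ and another to $H_-$. This preserves \eqref{first} and $E$, and it changes $Q$ only by positive terms linking the new vertex to $A_0$. Every vertex now has at most $L+4=N$ non-neighbors.

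\subsection{The Proof of Theorem \ref{thm2}.}
Suppose there were no edges between two opposite clusters. Each would then have at most $N$ vertices, leaving at least $n-2N$ outliers. Such edges can exist, but we show that they must be paid for by many more missing edges at the outliers.

\begin{proof}
It remains to prove (a) and (b). If one of them fails, there is a sequence of graphs and nonconstant semistable points such that either
\begin{enumerate}
\item[(i)] $E<2N(n-2N)$ and $E/n^2\to0$, or
\item[(ii)] for a fixed $\varphi$, the number $m'$ of outliers satisfies $m'<n-2N$ and $m'/n\to0$.
\end{enumerate}
All asymptotic notation refers to this sequence. All degrees are at least $(n-1)/2$.\\

\textbf{Step 1: Finding Two Clusters.} We first show that $E/n^2\to0$ in case (ii) as well. Rotate so that $\theta_*=0$, and let $R=\{i:|\theta_i|\le\varphi\}$. As in \cite{ling,lu}, condition \eqref{second} for the indicator of $R$ shows that at most $m'n/\cos2\varphi$ edges join the two cones. Multiplying \eqref{first} by $\theta_i$ and summing over $R$ then gives
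$$\sum_{i<j,\ i,j\in R}a_{ij}(\theta_i-\theta_j)\sin(\theta_i-\theta_j)=O(m'n).$$
The other cone is treated in the same way. Since $x\sin x\ge1-\cos x$ for $|x|\le\pi/2$, we get $E=O(m'n)$.

In both cases $n\to\infty$, since otherwise $E\to0$ along a subsequence and the points would lie in an open half circle. By Lemma \ref{clusters}, we may assume that the limit measure has mass $1/2$ at each of $0$ and $\pi$. Choose positive $\varepsilon\to0$ with $\sum_j|\sin\theta_j|\le\varepsilon^2n$. Let $A$ and $B$ be the sets of vertices within $\varepsilon$ of $0$ and $\pi$, let $C=A\cup B$, and let $H$ be the set of the remaining $m$ vertices. Then $|A|,|B|=(\frac12+o(1))n$. The choice of $\varepsilon$ and the second coordinate of \eqref{field} give
\begin{equation}\label{small}
m=O(\varepsilon n),\qquad \max_{i\in H}\lambda_i=O(\varepsilon n).
\end{equation}

Keeping these sets fixed, rotate by at most $\varepsilon$ so that the mean phases of $A$ and $B$ are $\tau$ and $\pi-\tau$, with $|\tau|\le\varepsilon$. Write $x_j=\cos\theta_j$ and $y_j=\sin\theta_j$. For $j\in C$, let $u_j$ be $\theta_j$ minus the mean phase of its cluster. Then $|u_j|,|y_j|\le2\varepsilon$ and $|y_j-\sin\tau|\le|u_j|$ on $C$.

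Let $K$ be the number of edges between $A$ and $B$. Let $M_A$ and $M_B$ be the numbers of non-adjacent pairs in $H\times A$ and $H\times B$, and set
$$M=M_A+M_B,\qquad U=n\sum_{j\in C}u_j^2,\qquad X=n\sum_{i\in H}x_i^2 .$$
The next two steps show that
\begin{equation}\label{key}
K+U+X=O(\varepsilon M).
\end{equation}
In particular, the left side vanishes if $M=0$.\\

\textbf{Step 2: The Clusters are Narrow.} Let $d_j$ be the number of neighbors of $j\in A$ inside $A$. Since $\lambda_j\ge0$, the vertex $j$ has at most $d_j+o(n)$ neighbors in $B$. Hence $d_j\ge(\frac14-o(1))n$ uniformly in $j$. Since $K\le E=o(n^2)$, the degree condition shows that only $o(n^2)$ pairs in $A$ are non-adjacent. The matrix $(1-a_{jl})_{j,l\in A}$ therefore has norm $o(n)$. Using $\sum_Au_j=0$, we get
\begin{align*}
\sum_{j<l,\ j,l\in A}a_{jl}(u_j-u_l)^2&=\sum_{j\in A}d_ju_j^2+\sum_{j,l\in A}(1-a_{jl})u_ju_l\\
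&\ge\Bigl(\frac14-o(1)\Bigr)n\sum_{j\in A}u_j^2 .
\end{align*}
On the other hand, multiplying \eqref{first} by $u_j$ and summing over $A$ gives
$$\sum_{j<l,\ j,l\in A}a_{jl}(u_j-u_l)\sin(u_j-u_l)=\sum_{i\in H}\sum_{j\in A}u_j\sin(\theta_i-\theta_j)+O(\varepsilon(M+K)).$$
On the right we may subtract $\sin(\theta_i-\tau)$ from each sine, so the double sum is at most $m\sum_Au_j^2$. The same argument applies to $B$, and we obtain
\begin{equation}\label{Ubound}
U=O(\varepsilon(M+K)).
\end{equation}

\textbf{Step 3: Testing the Hessian.} We use the test vector $w=x$ from \cite{ling}, in a form that also appears in \cite[\S4.5]{huang}. By \eqref{field},
\begin{equation}\label{test}
0\le Q(x)=\sum_i\lambda_ix_i^2-\sum_{i,j}a_{ij}c_{ij}x_ix_j=2\sum_{i<j}a_{ij}(1-c_{ij})x_ix_j .
\end{equation}
In the last sum, the edges inside $A$ and inside $B$ contribute at most $U$. The edges between $A$ and $B$ contribute at most $-K$. The edges inside $H$ contribute at most $m\sum_Hx_i^2=o(X)$.

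For $i\in H$, put
$$S_i=\sum_{j\in C}a_{ij}x_j=\lambda_ix_i-\sum_{j\in H}a_{ij}x_j.$$
By \eqref{small} and Cauchy--Schwarz,
\begin{equation}\label{Si}
\sum_{i\in H}|x_iS_i|=O(\varepsilon X).
\end{equation}
Since $c_{ij}=x_ix_j+y_iy_j$, the edges from $i$ to $C$ contribute
$$(1-y_i\sin\tau)x_iS_i-x_i^2\sum_{j\in C}a_{ij}x_j^2-x_iy_i\sum_{j\in C}a_{ij}x_j(y_j-\sin\tau).$$
We sum over $i\in H$. The first term gives $o(X)$ and the second at most $-(\frac12-o(1))X$. The third gives at most
$$\sum_{i\in H}|x_i|\sum_{j\in C}|u_j|\le\sqrt{\frac mn\,XU}=o(X+U).$$
Thus \eqref{test} implies $K+X=O(U)$. Together with \eqref{Ubound}, this proves \eqref{key}.\\

\textbf{Step 4: Counting Outliers.} Counting the non-neighbors of the vertices of $A$ gives $|A||B|-K+M_A\le N|A|$, and similarly for $B$. Hence, by \eqref{key},
\begin{equation}\label{surplus}
\begin{aligned}
m-(n-2N)&=(N-|B|)+(N-|A|)\\
&\ge\frac{M_A-K}{|A|}+\frac{M_B-K}{|B|}\ge(2-o(1))\frac Mn .
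\end{aligned}
\end{equation}
In case (ii) the double cone contains a point of $C$, so all points in it satisfy $|x_i|\ge\cos(2\varphi+2\varepsilon)$. It therefore contains only $O(X/n)=o(M/n)$ vertices of $H$. By \eqref{surplus} we get $m'\ge n-2N$, which rules out (ii).\\

\textbf{Step 5: Counting Energy.} There are $m(n-m)-M$ edges between $H$ and $C$. We claim that their cosines sum to $O(\varepsilon M)$. By \eqref{Si} and \eqref{key}, this sum is
$$\sum_{i\in H}x_iS_i+\sum_{i\in H}\sum_{j\in C}a_{ij}y_iy_j=\Bigl(\sum_{i\in H}y_i\Bigr)\Bigl(\sum_{j\in C}y_j\Bigr)+O(\varepsilon M).$$
The second factor is $O(\varepsilon n)$, so it suffices to show that the first is $O(M/n)$. Summing \eqref{first} over $A$ gives $\sum_{i\in H}\sum_{j\in A}\sin(\theta_i-\theta_j)=O(M+K)$. We expand around $\theta_j=\tau$. The linear term vanishes and the remainder is $O(U)$. With the same argument for $B$, we find
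$$\sum_{i\in H}\sin(\theta_i-\tau)=O(M/n),\qquad\sum_{i\in H}\sin(\theta_i+\tau)=O(M/n).$$
Adding these proves the claim. Therefore $E\ge m(n-m)-(1+o(1))M$.

Put $m_0=n-2N$. By \eqref{surplus} we have $0<m_0\le m=o(n)$ and
$$m(n-m)-m_0(n-m_0)=(m-m_0)(n-m-m_0)\ge(2-o(1))M .$$
Hence $E\ge m_0(n-m_0)=2N(n-2N)$ far enough along the sequence, which rules out (i).
\end{proof}

\subsection{The Proof of Theorem \ref{thm1}.}
\begin{proof}
The last case is Theorem \ref{thm2}(a) and (c) with $N=\lfloor(1-\mu)(n-1)\rfloor$ and $\eta=\min\{c/2,1/6\}$. In the other cases the rings of cliques give the upper bound. For the lower bound, take any sequence of nonconstant semistable points with $n\to\infty$. We may assume $E=O(1)$ if $\mu<1/4$ and $E=O(n)$ otherwise, and we pass to subsequences freely.

Let $\psi_1,\dots,\psi_\ell$ be the atoms from Lemma \ref{clusters}, where $2\le\ell\le1/\mu$, and let $t_1,\dots,t_\ell\le\pi$ be the lengths of the gaps. Fix $\varepsilon>0$. A vertex at distance at least $\varepsilon$ from the atoms has at least $(\mu-o(1))n$ neighbors within $\varepsilon/2$ of the atoms. Consequently,
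\begin{equation}\label{few}
\text{only $O_\varepsilon(E/n)$ vertices are at distance at least $\varepsilon$ from the atoms.}
\end{equation}

\textbf{Step 1: Bounded Energy.} Let $\frac1{k+1}\le\mu<\frac1k$ with $k\ge4$. By \eqref{few}, every vertex is within $o(1)$ of an atom. This splits the vertices into $\ell$ clusters with $O(1)$ edges between them. Each cluster contains a vertex together with all its neighbors, so it has more than $\mu n$ vertices. Thus $\ell\le k$. Contracting the clusters, we obtain in the limit a connected semistable graph on the atoms, with integer weights and energy at most $\lim E$. Let $F$ be its flux.

If $F\ge\sin(2\pi/k)$, then all gaps are shorter than $\pi$. By \eqref{flow} and the superadditivity and convexity of the tangent, the energy is at least
$$F\sum_j\tan\frac{t_j}2\ge k\sin\frac{2\pi}k\tan\frac\pi k=k\Bigl(1-\cos\frac{2\pi}k\Bigr),$$
as required.

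Suppose instead that $F=\sin\alpha_0$ with $0\le\alpha_0<2\pi/k$. The weights are integers, so every edge has length at most $\alpha_0$ or at least $\pi-\alpha_0>\pi/2$. Some gap is longer than $\alpha_0$. Two such gaps would define a cut all of whose edges have negative coefficients in $Q$, contradicting \eqref{second}. So there is exactly one, the \emph{wide} gap. Since $\ell\ge2$, it follows that $\alpha_0>0$ and $F>0$.

Let $w$ increase by $\tan t_j$ across each of the other gaps. Among the edges shorter than $\pi$, let $\mathcal W$ be the set of those passing over the wide gap and $\mathcal N$ the set of the others. The absolute difference $D_e$ of $w$ along $e$ is the sum of $\tan t_j$ over the gaps covered by $e$ if $e\in\mathcal N$, and over the gaps not covered by $e$ if $e\in\mathcal W$. Since the flux is constant,
$$\sum_{e\in\mathcal N}F_eD_e=\sum_{e\in\mathcal W}F_eD_e .$$
An edge in $\mathcal N$ of length $\alpha$ satisfies $D_e\cot\alpha\le1$. This is trivial for $\alpha\geq\pi/2$ and follows from superadditivity otherwise. An edge in $\mathcal W$ has length $\pi-\beta_e$ with $0<\beta_e\le\alpha_0$. Therefore
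$$Q(w)\le\sum_{e\in\mathcal W}F_eD_e(1-D_e\cot\beta_e).$$
The gaps not covered by $e\in\mathcal W$ have total length $\pi+\beta_e$. If $k\ge5$, then $D_e>\pi>\tan(2\pi/5)>\tan\beta_e$. If $k=4$, one of these gaps has length at least $(\pi+\beta_e)/3>\beta_e$, so again $D_e>\tan\beta_e$. Thus $Q(w)<0$, a contradiction.\\

\textbf{Step 2: A Limiting Network.} From now on $1/4<\mu<1/2$. Then $\ell\le3$, and $\ell=2$ if $\mu>1/3$. By \eqref{few}, we may assume that the counting measures $\sum_i\delta_{\theta_i}$ converge vaguely away from the atoms. We call the points in the support of the limit \emph{hubs}. They can accumulate only at atoms.

We may also assume that $(\mu n)^{-1}\sum a_{ij}\delta_{(\theta_i,\theta_j)}$ converges vaguely on $\mathbb T^2$ minus the points $(\psi_j,\psi_j)$. Indeed, these measures are locally bounded there, by $E=O(n)$ and \eqref{few}. The limit is a weighted graph whose nodes are the atoms and hubs. By \eqref{few}, no edge joins two hubs. The \emph{weight} of a hub, meaning the total weight of its edges, is at least $1$. The energy $\mathcal E$ of this graph is at most $\lim E/(\mu n)$.

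Call a function $w$ on the nodes \emph{admissible} if it is constant near each atom. It then extends to a continuous function on $\mathbb T$ with the same property. Inequality \eqref{second} for the vector $(w(\theta_i))_i$, and the sum of the equations \eqref{first} weighted by this vector, both pass to the limit. The resulting sums converge absolutely, because the edges along which $w$ changes have lengths bounded below. Thus $Q(w)\ge0$ for admissible $w$, condition \eqref{first} holds at each hub, and there is a constant flux $F$.

We claim that there is at least one hub. Otherwise all vertices lie in $\ell$ clusters of width $o(1)$. If some atom is farther than $\pi/2$ from all the others, the indicator of its cluster violates \eqref{second}. The only other possibility is that the gaps are $\pi,\pi/2,\pi/2$. Let $A$ be the cluster at one end of the long gap, with $e_1$ edges to the middle cluster and $e_2$ edges to the opposite one. Summing \eqref{first} over $A$ gives $e_1=o(e_2)$, and $e_1+e_2>0$ since $G$ is connected. The indicator of $A$ then has $Q=-(1+o(1))e_2<0$. This proves the claim.\\

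\textbf{Step 3: Two Atoms.} Let $\ell=2$, so that the atoms are antipodal. By \eqref{first}, each hub is joined to them with equal weights. Its energy therefore equals its weight, which is at least $1$. Since a hub exists, $F>0$. An edge between the atoms has no flow, so both gaps contain a hub. Hence $\mathcal E\ge2$. This settles the range $1/3<\mu<1/2$. It remains to show that $\mathcal E\ge3-\sqrt3$ when $\ell=3$.\\

\textbf{Step 4: Shortening Edges.} Let $\ell=3$. We reduce to the case in which every hub is joined only to the two ends of its own gap. Consider an edge $e$ from a hub to the third atom. If it has length $\pi$, we delete it. This preserves the flux, does not decrease $Q$, and lowers the energy by twice the weight lost by the hub.

Otherwise $e$ passes over one atom, which divides its length into $\beta+t<\pi$, with $\beta$ on the side of the hub. We replace $e$ by two edges of lengths $\beta$ and $t$, each with flow $F_e$. The flux is unchanged. If $w$ changes by $d_1$ and $d_2$ along the new edges, then $Q(w)$ increases by $F_e$ times
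$$d_1^2\cot\beta+d_2^2\cot t-(d_1+d_2)^2\cot(\beta+t)=\frac{(d_1\cot\beta-d_2\cot t)^2+(d_1+d_2)^2}{\cot\beta+\cot t}\ge0 .$$
Put $x=\tan\frac{\beta+t}2$ and $y=\tan\frac\beta2$. The energy and the weight of the hub decrease, respectively, by
$$F_e(x-y)\Bigl(1-\frac1{1+xy}\Bigr)\qquad\text{and}\qquad\frac{F_e}2(x-y)\Bigl(1-\frac1{xy}\Bigr).$$
The first quantity is positive and at least twice the second.

We do this for all such edges. Let $\mathcal E'$ be the new energy, and let $P_0$ be the minimum of $1$ and the infimum of the new hub weights. Then $\mathcal E\ge\mathcal E'+2(1-P_0)$, so it suffices to prove $\mathcal E'\ge(3-\sqrt3)P_0$. This is trivial if $P_0=0$. Otherwise we divide all weights by $P_0$. We may thus assume that every hub has weight at least $1$ and is joined only to the ends of its gap. In particular $F>0$.\\

\textbf{Step 5: Three Atoms.} Consider a hub in a gap of length $t$. Let its edges have lengths $\alpha,\beta$ and weights $p,q$, so that $\alpha+\beta=t$ and $P=p+q\ge1$. By \eqref{first}, the two edges have the same flow $F_h=p\sin\alpha=q\sin\beta$. The flows of all the hubs in a gap and of the direct edge across it add up to $F$.

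\textit{Part 1: A gap of length $\pi$.} Such a gap contains a hub, and $p=q\ge1/2$. The form $Q$ is affine in the value of $w$ at this hub, so \eqref{second} forces $\cos\alpha=0$. Hence $F\ge1/2$. By \eqref{flow} and convexity,
$$\mathcal E\ge2F\sum_{j=1}^3\tan\frac{t_j}4\ge6F\tan\frac\pi6\ge\sqrt3>3-\sqrt3 .$$

\textit{Part 2: All gaps shorter than $\pi$.} Write $T=\tan(t/2)$ and $g(u)=\sqrt{1+u^2}-u$. For a hub as above, let
$$\lambda=p\cos\alpha+q\cos\beta=F_h(\cot\alpha+\cot\beta)>0 .$$
Then $\lambda=|p+qe^{it}|$ and $pq\sin t=F_h\lambda$. It follows that $P^2-\lambda^2=2F_hT\lambda$, that is,
$$\lambda=\sqrt{P^2+F_h^2T^2}-F_hT.$$
Both $\lambda$ and the energy $P-\lambda$ of the hub increase with $P$ for fixed $F_hT$. Hence
\begin{equation}\label{hub}
\lambda\ge g(F_hT)\ge g(FT),\qquad P-\lambda\ge1-g(F_hT).
\end{equation}
The direct edge has energy $F_eT\ge1-g(F_eT)$. The function $1-g$ is concave and vanishes at $0$, so it is subadditive. With $T_j=\tan(t_j/2)$, we conclude that
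\begin{equation}\label{energy3}
\mathcal E\ge3-\sum_{j=1}^3g(FT_j).
\end{equation}

We next show that $F\ge1/3$. Suppose $w$ changes by $d$ across a gap. The direct edge contributes $d^2F_e\cot t$ to $Q$. With the best choice of $w$ at a hub, the hub contributes
$$d^2F_h\frac{\cot\alpha\cot\beta}{\cot\alpha+\cot\beta}=d^2F_h\Bigl(\cot t+\frac{F_h}\lambda\Bigr)\le d^2F_h\Bigl(\cot t+\frac F{g(FT)}\Bigr),$$
by \eqref{hub}. To keep $w$ admissible, we make this choice at finitely many hubs and give each other hub the value of the nearer end of its gap. The contribution of those other hubs is bounded by a constant times their energy, so it can be made arbitrarily small.

Order the gaps so that $t_1\ge t_2\ge t_3$. Take $w=1$ at the atom between the first two gaps and $w=0$ at the other atoms. Then \eqref{second} yields
\begin{equation}\label{stiff}
\sum_{j=1}^2\Bigl(\cot t_j+\frac F{g(FT_j)}\Bigr)\ge0 .
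\end{equation}
The left side is strictly increasing in $F$. At $F=1/3$ it equals
$$\sum_{j=1}^2\Bigl(\frac1{2T_j}-\frac{7T_j}{18}+\frac19\sqrt{9+T_j^2}\Bigr).$$
The angles $t_j/2$ sum to $\pi$, so $T_1T_2T_3=T_1+T_2+T_3\ge3T_3$, and hence $T_1T_2\ge3$. Put $S=T_1+T_2$. Then $1/T_1+1/T_2\le S/3$ and, by Cauchy--Schwarz,
$$\sqrt{9+T_1^2}+\sqrt{9+T_2^2}\le\sqrt{T_1(T_1+3T_2)}+\sqrt{T_2(T_2+3T_1)}\le2S .$$
The value at $F=1/3$ is thus at most $(\frac16-\frac7{18}+\frac29)S=0$. By \eqref{stiff}, $F\ge1/3$.

Finally, the function $s\mapsto g(\frac13\tan s)+\frac23s$ on $(0,\pi/2)$ is largest at $s=\pi/3$. Indeed, with $T=\tan s$, its derivative has the sign of
$$T(1+T^2)-(T^2-1)\sqrt{9+T^2}.$$
This is positive for $T\le1$, and for $T>1$ it has the sign of $(3-T^2)(5T^2-3)$. Summing over $s=t_j/2$ gives
$$\sum_{j=1}^3g(FT_j)\le\sum_{j=1}^3g(T_j/3)\le3g(1/\sqrt3)=\sqrt3 .$$
By \eqref{energy3}, $\mathcal E\ge3-\sqrt3$, which completes the proof.
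\end{proof}

\begin{thebibliography}{99}
\bibitem{canale} E. A. Canale, From weighted to unweighted graphs in synchronizing graph theory, arXiv:2209.06362.
\bibitem{cm} E. A. Canale and P. Monz\'on, Exotic equilibria of Harary graphs and a new minimum degree lower bound for synchronization, Chaos 25 (2015), 023106.
\bibitem{dcj} R. Delabays, T. Coletta and P. Jacquod, Multistability of phase-locking in equal-frequency Kuramoto models on planar graphs, arXiv:1609.02359.
\bibitem{fiedler} M. Fiedler, Algebraic connectivity of graphs, Czechoslovak Math. J. 23 (1973), 298--305.
\bibitem{huang} T.-C. Huang, A formally verified proof of the critical connectivity of Kuramoto networks, arXiv:2612.29420.
\bibitem{kst} M. Kassabov, S. H. Strogatz and A. Townsend, Sufficiently dense Kuramoto networks are globally synchronizing, Chaos 31 (2021), 073135.
\bibitem{lz} S. Lepsveridze and S. Zhang, Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing, arXiv:2608.20010.
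\bibitem{ling} S. Ling, R. Xu and A. S. Bandeira, On the landscape of synchronization networks: a perspective from nonconvex optimization, SIAM J. Optim. 29 (2019), 1879--1907.
\bibitem{lu} J. Lu and S. Steinerberger, Synchronization of Kuramoto oscillators in dense networks, Nonlinearity 33 (2020), 5905--5918.
\bibitem{ok1} K. P. O'Keeffe, Beyond 11/16: dense Kuramoto networks that resist synchrony, arXiv:2610.21271.
\bibitem{ok2} K. P. O'Keeffe, The critical connectivity of Kuramoto networks is 0.6929077..., arXiv:2612.25900.
\bibitem{taylor} R. Taylor, There is no non-zero stable fixed point for dense networks in the homogeneous Kuramoto model, J. Phys. A 45 (2012), 055102.
\bibitem{townsend} A. Townsend, M. Stillman and S. H. Strogatz, Dense networks that do not synchronize and sparse ones that do, Chaos 30 (2020), 083142.
\bibitem{wiley} D. A. Wiley, S. H. Strogatz and M. Girvan, The size of the sync basin, Chaos 16 (2006), 015103.
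\end{thebibliography}

\end{document}
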